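# Threshold policies for sediment replenishment under random observations: a sharp factor of two and the optimal band structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the problem of refilling the sediment storage of a river reach at random observation times under Markov-switching flows. Yoshioka (2020) verified that a regime-dependent threshold policy is optimal, assuming that the optimality equation has a smooth solution of threshold type. We show that both assumptions can fail, and prove a guarantee that needs neither. If the flow chain has a unique stationary distribution, some threshold policy has at most twice the optimal long-run average cost. The same bound holds for the discounted cost when the initial storage is charged at its unit price, and in particular for an initially empty reach. The bound also covers jump-driven transport and renewal observation times. The factor two cannot be reduced, even in the original model, if the number of regimes is unrestricted. For the original model we further show that the value function is continuously differentiable exactly when all transport rates are positive, and that finitely many replenishment intervals always suffice for optimality. One interval per regime suffices with two regimes, while arbitrarily many can be necessary with three.

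**Keywords:** Sediment storage; Random observations; Regime switching; Threshold policy; Performance guarantee

## 1. Introduction

### 1.1 Problem background

A dam cuts off the sediment supply to the reach below it. A manager can compensate by bringing in sediment, but each delivery is costly and the reach is inspected only occasionally. The simplest operating rule is to refill whenever the observed storage is below a level that depends on the current flow. We ask whether such a rule is optimal, and how much it can lose when it is not.

### 1.2 Mathematical background

Yoshioka (2020) formulated this problem with Poisson intervention times, following Wang (2001). His Proposition 4 is a conditional verification theorem: if the optimality equation has a $C^1$ solution whose minimizer is of threshold type, then that policy is optimal. Its hypotheses were supported by numerical computation. His Proposition 2 treats one regime, assuming that a smooth-fit system is solvable.

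Later verifications concern special cases. Yoshioka and Yaegashi (2020) solved a simplified model with execution delay. Yoshioka et al. (2020a) treated uniformly distributed flood sizes under a solvability assumption. Yoshioka et al. (2020b) solved an ergodic problem with stable jumps in which only an empty reach may be refilled, and observed thresholds numerically without that restriction. We know of no performance guarantee for thresholds in the general regime-switching problem.

Inventory theory gives optimal threshold rules when the order quantity can be chosen freely (Veinott, 1966; Sethi and Cheng, 1997; Pérez et al., 2018). For restart problems they follow from a cost deterioration condition (Avrachenkov et al., 2026). Here the reach must be filled completely, and sediment held during a flood is lost at a cost, so the effective running cost need not be monotone. Constant-factor guarantees are known in other inventory models, for balancing policies (Levi et al., 2007, 2008) and for base-stock and $(r,Q)$ policies (Hu, 2026). Finiteness of the number of switchings is a classical subject for Markov decision processes (Miller, 1968) and for piecewise analytic or affine systems (Sussmann, 1982; Shen, 2014).

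### 1.3 Our contribution

Our main result concerns the threshold policy that keeps only the part of the optimal replenishment set attached to the empty state. This policy costs at most twice the optimum (**Theorem 1**). Cost here means the long-run average cost, or the discounted cost including the price of the initial storage. The proof combines the two monotone envelopes of the value function. No smaller factor holds for all models, even for the best threshold policy (**Theorem 3**).

For the original model we also examine the two hypotheses of Yoshioka's Proposition 4. Smoothness holds if and only if all transport rates are positive (**Proposition 3**). Finitely many bands suffice for optimality, and one band per regime suffices with at most two regimes (**Theorem 2**). Thresholds can already fail to be optimal with two regimes, and our bound on the number of bands has the right order for every fixed number of regimes from three on (**Theorem 4**).

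### 1.4 Organization of this paper

Section 2 sets up the model and its optimality equation. Section 3 proves the upper bounds and the regularity. Section 4 gives the examples showing sharpness. Section 5 concludes.

## 2. Mathematical model

### 2.1 Un-controlled dynamics

The flow regime $\alpha$ is a continuous-time Markov chain on a set $M$ of $I$ elements. Its generator $Q$ has off-diagonal entries $\nu_{ij}$, and $\nu_i=\sum_{j\ne i}\nu_{ij}$. Throughout, $\alpha$ has a unique stationary distribution $p$. Let $A_t$ be the amount of sediment that the river can carry away during $[0,t]$. The uncontrolled storage starting from $y\in D=[0,1]$ is

$$Y^y_t=(y-A_t)^+ .$$

Observations take place at times $0=\tau_0<\tau_1<\cdots$, independent of $(\alpha,A)$. We consider two settings.

- **Basic model** (Yoshioka, 2020). Here $A_t=\int_0^tS_{\alpha_s}ds$, with $S_i\ge0$ and $\sum_ip_iS_i>0$. The observations form a Poisson process of intensity $\lambda>0$.
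- **Extended model.** The process $A$ is right-continuous and non-decreasing, $A_0=0$, and $(\alpha,A)$ is Markov additive. This means that, given the past up to $t$, the process $(\alpha_{t+s},A_{t+s}-A_t)_{s\ge0}$ has the law of $(\alpha,A)$ started from $\alpha_t$. The gaps $\tau_{k+1}-\tau_k$ are i.i.d. with finite mean $1/\lambda$.

The extended model contains the basic model, as well as transport by a subordinator.

### 2.2 Controlled dynamics

At each $\tau_k$, $k\ge1$, the manager observes $(\alpha_{\tau_k},Y_{\tau_k})$. Using the observations made so far, the manager chooses $\eta_k\in\{0,1-Y_{\tau_k}\}$, and $Y_{\tau_k+}=Y_{\tau_k}+\eta_k$. We set $Y_{0+}=y$.

A *stationary policy* is a family $R=(R_i)_{i\in M}$ of Borel subsets of $[0,1)$. It refills in regime $i$ when the observed storage belongs to $R_i$. It is a *threshold policy* if each $R_i$ is an initial segment, that is, $\emptyset$, $[0,\bar y_i)$ or $[0,\bar y_i]$. This class contains the policies (58) of Yoshioka (2020).

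### 2.3 Performance index and value function

Let $c>0$ be the unit cost, $d>0$ the fixed cost, and $\chi$ the indicator function. For a discount rate $\delta>0$, set

$$\phi(i,y,\eta)=\mathbb E^{i,y}\Big[\int_0^\infty e^{-\delta t}\chi_{\{Y_t=0\}}dt+\sum_{k\ge1}e^{-\delta\tau_k}\big(c\eta_k+d\chi_{\{\eta_k>0\}}\big)\Big],$$

and $\Phi_i(y)=\inf_\eta\phi(i,y,\eta)$. In the ergodic case, denoted by $\delta=0$, the index is

$$J(i,y,\eta)=\limsup_{T\to\infty}\frac1T\,\mathbb E^{i,y}\Big[\int_0^T\chi_{\{Y_t=0\}}dt+\sum_{0<\tau_k\le T}\big(c\eta_k+d\chi_{\{\eta_k>0\}}\big)\Big].$$

A stationary policy is *optimal* if it minimizes the index from every initial state.

As is customary in inventory theory (Veinott, 1966), we move the proportional cost into the running cost. For $\delta>0$ we have

$$y+\sum_{k\ge1}e^{-\delta\tau_k}\eta_k=\sum_{k\ge0}\big(e^{-\delta\tau_k}Y_{\tau_k+}-e^{-\delta\tau_{k+1}}Y_{\tau_{k+1}}\big).\tag{1}$$

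For $\delta=0$, the corresponding partial sums differ by at most one. With $\tau=\tau_1$, the cost of one observation interval is therefore $h=h^\downarrow+h^\uparrow$, where

$$h^\downarrow_i(y)=\mathbb E^i\int_0^\tau e^{-\delta t}\chi_{\{Y^y_t=0\}}dt,\qquad h^\uparrow_i(y)=c\,\mathbb E^i\big[y-e^{-\delta\tau}Y^y_\tau\big].\tag{2}$$

Both parts are bounded and non-negative. The first is non-increasing in $y$ and the second is non-decreasing. In the basic model,

$$h_i(y)=\mathbb E^i\int_0^\tau e^{-\delta t}r_{\alpha_t}(Y_t^y)\,dt,\qquad r_i(y)=\chi_{\{y=0\}}+cS_i\chi_{\{y>0\}}+\delta cy .\tag{3}$$

### 2.4 Optimality equation

This subsection concerns the extended model, and its arguments are standard dynamic programming. For a bounded Borel function $f$ on $M\times D$, define

$$(\mathcal Pf)_i(y)=\mathbb E^i\big[e^{-\delta\tau}f_{\alpha_\tau}(Y^y_\tau)\big],\qquad(\mathcal Kf)_i(y)=\min\{f_i(y),f_i(1)+d\}.$$

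Let $(\mathcal K_Rf)_i(y)$ equal $f_i(1)+d$ for $y\in R_i$, and $f_i(y)$ otherwise.

***Proposition 1***

*Let $W$ be bounded and Borel, and let $g$ be a constant, with $g=0$ if $\delta>0$.*

*(a) If $W\ge h-g/\lambda+\mathcal P\mathcal K_RW$, then $\phi(i,y,R)+cy\le W_i(y)$ for $\delta>0$, and $J(i,y,R)\le g$ for $\delta=0$.*

*(b) If $W\le h-g/\lambda+\mathcal P\mathcal KW$, then the reverse inequalities hold for every control, even one that uses the entire past of $(\alpha,A)$.*

**(Proof of Proposition 1)**

The sequence

$$X_n=\sum_{k=0}^{n-1}e^{-\delta\tau_k}\Big(h_{\alpha_{\tau_k}}(Y_{\tau_k+})-\frac g\lambda\Big)+d\sum_{k=1}^ne^{-\delta\tau_k}\chi_{\{\eta_k>0\}}+e^{-\delta\tau_n}W_{\alpha_{\tau_n}}(Y_{\tau_n+})$$

has bounded increments. With respect to the full history up to $\tau_n$, it is a supermartingale in case (a) and a submartingale in case (b). For $\delta>0$, let $n\to\infty$ and use (1).

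For $\delta=0$, apply optional stopping at $n(T)=\min\{n:\tau_n>T\}$. The elementary renewal theorem and Wald's identity give $\mathbb En(T)/T\to\lambda$ and $\mathbb E[\tau_{n(T)}-T]=o(T)$. Hence $\mathbb EX_{n(T)}$ equals the expected cost on $[0,T]$ minus $gT$, up to $o(T)$. Divide by $T$. ∎

The optimality equation is

$$U=h-u/\lambda+\mathcal P\mathcal KU,\tag{4}$$

where $u=0$ if $\delta>0$. The gain from refilling is

$$G_i(y)=U_i(y)-U_i(1)-d .$$

***Proposition 2***

*For $\delta>0$, the function $U=\Phi+cy$ is the unique bounded Borel solution of (4). For $\delta=0$, equation (4) has a bounded Borel solution $(u,U)$. The constant $u$ is the minimal average cost from every initial state, and $\delta\Phi\to u$ as $\delta\to0$. In both cases, every stationary policy with $\{G_i>0\}\subset R_i\subset\{G_i\ge0\}$ for all $i$ is optimal.*

**(Proof of Proposition 2)**

The stated policies satisfy $\mathcal K_RU=\mathcal KU$. Thus Proposition 1 gives their optimality and identifies the optimal cost, once (4) has a solution. For $\delta>0$, the right-hand side of (4) is a contraction of modulus $\mathbb Ee^{-\delta\tau}<1$.

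For $\delta=0$ we pass to the limit. Never refilling gives $0\le\delta\Phi\le1$. A reach with more sediment can copy the refilling times of a reach with less, at no greater cost. An empty reach can be refilled at $\tau_1$ and then copy a reach that started full. By Proposition 1(b), it follows that $\Phi_i$ is non-increasing and

$$\Phi_i(0)-\Phi_i(1)\le1/\lambda+c+d.$$

In particular, $G_i(0)\le1/\lambda$. Put $\Pi_{ij}=\mathbb P^i(\alpha_\tau=j)$. Equation (4) at $y=0$, together with $(1-e^{-\delta\tau})\Phi\le\tau$, gives

$$|\Phi(0)-\Pi\Phi(0)|_\infty\le2/\lambda.$$

The matrix $\Pi$ has a single recurrent class, so its only fixed vectors are the constants. Therefore the oscillation of $\Phi$ on $M\times D$ is bounded uniformly in $\delta$.

Fix $i_0\in M$. By Helly's selection theorem, every sequence $\delta\to0$ has a subsequence along which $\Phi+cy-\Phi_{i_0}(0)$ converges boundedly at every point and $\delta\Phi_{i_0}(0)$ converges to some $u$. Then $\Phi_{i_0}(0)\,\mathbb E[1-e^{-\delta\tau}]\to u/\lambda$, and dominated convergence yields (4). Since $u$ is the minimal average cost, it does not depend on the subsequence. ∎

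In the ergodic case we fix any bounded Borel solution $U$.

*Remark 1*

Take $W=U$ and $g=u$ in the proof of Proposition 1. Each action that contradicts the strict sign of $G$ adds $|G|$, discounted when $\delta>0$, to the expected cost above the optimum.

## 3. Mathematical analysis

### 3.1 A guarantee for threshold policies

Define the threshold policy $R^\flat$ by

$$R^\flat_i=\{y\in D:\ G_i(x)\ge0\text{ for all }x\in[0,y]\}.$$

***Theorem 1***

*In the extended model, for every initial state $(i,y)$,*

$$\phi(i,y,R^\flat)+cy\le2\big(\Phi_i(y)+cy\big)\quad(\delta>0),\qquad J(i,y,R^\flat)\le2u\quad(\delta=0).$$

*In the basic model with $\delta=0$, if $\kappa\ge1$ and $c\max_iS_i\le\kappa$, then*

$$J(i,y,R^\flat)\le(2-1/\kappa)\,u .$$

**(Proof of Theorem 1)**

Let $\theta\in[0,1]$ be such that

$$h_i(y)\le h_i(x)+\theta h_i(z)\quad\text{whenever }x\le y\le z.\tag{5}$$

By (2), we may always take $\theta=1$, since $h_i(y)\le h_i^\downarrow(x)+h_i^\uparrow(z)$.

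Under the hypotheses of the last assertion we may take $\theta=1-1/\kappa$. By (3), it suffices to check (5) for $r$. We have $r_i(y)=r_i(x)$ unless $x=0<y$. In that case the required inequality is $cS_i\le1+\theta cS_i$, which is equivalent to $cS_i\le\kappa$.

Introduce the two envelopes of $U$ and their combination:

$$U^\downarrow_i(y)=\inf_{0\le x\le y}U_i(x),\qquad U^\uparrow_i(y)=\inf_{y\le z\le1}U_i(z),\qquad W=U^\downarrow+\theta U^\uparrow .$$

The function $W$ is bounded and Borel, and $W\le(1+\theta)U$. Moreover, $y\in R_i^\flat$ if and only if $U_i^\downarrow(y)\ge U_i(1)+d$. We claim that

$$(\mathcal KU)_i(x)+\theta(\mathcal KU)_i(z)\ge(\mathcal K_{R^\flat}W)_i(y)\quad\text{whenever }x\le y\le z.\tag{6}$$

Both $z$ and $1$ lie in $[y,1]$, so $(\mathcal KU)_i(z)\ge U^\uparrow_i(y)$.

Suppose that $y\notin R_i^\flat$. Then $U_i(x)$ and $U_i(1)+d$ are both at least $U^\downarrow_i(y)$. Hence the left-hand side of (6) is at least $W_i(y)$.

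Suppose that $y\in R^\flat_i$. Then $(\mathcal KU)_i(x)=U_i(1)+d$, and the left-hand side of (6) is at least

$$d+\theta U_i(1)+\big[(1-\theta)U_i(1)+\theta U^\uparrow_i(y)\big]\ \ge\ d+\theta U_i(1)+\inf_DU_i\ =\ d+W_i(1).$$

This proves (6).

If $x\le y\le z$, then $Y^x_\tau\le Y^y_\tau\le Y^z_\tau$ on every path. Add (4) at $x$ to $\theta$ times (4) at $z$, and use (5) and (6):

$$U_i(x)+\theta U_i(z)\ge h_i(y)-(1+\theta)u/\lambda+(\mathcal P\mathcal K_{R^\flat}W)_i(y).$$

The infimum of the left-hand side over $x\le y$ and $z\ge y$ is $W_i(y)$. Proposition 1(a) with $g=(1+\theta)u$ now gives all the assertions. ∎

*Remark 2*

For $\theta=1$, the proof keeps the actual storage between two fictitious ones, each with expected cost at most the optimum. The lower one pays for depletion, and the upper one pays for the sediment carried away. When the actual reach is refilled, the lower one is refilled too, and the two exchange roles.

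### 3.2 Regularity of the value function

From here on we consider the basic model. Let $M_+=\{i:S_i>0\}$ and $M_0=\{i:S_i=0\}$. The subscripts $+$ and $0$ on vectors and matrices in this subsection denote the corresponding blocks.

***Proposition 3***

*Let $\delta\ge0$. If $i\in M_+$, then $U_i\in C^1(D)$, with a Lipschitz derivative. If $i\in M_0$, then $U_i$ is Lipschitz on $(0,1]$ and $U_i(0)>U_i(0+)$. At every point of $M\times D$,*

$$\delta U_i+S_i\chi_{\{y>0\}}U_i'-(QU)_i+\lambda G_i^+=r_i-u,\tag{7}$$

*where the derivative term is absent for $i\in M_0$. In particular, for $\delta>0$, the value function is $C^1$ if and only if $\min_iS_i>0$.*

**(Proof of Proposition 3)**

Put $f_i=r_i-u+\sum_{j\ne i}\nu_{ij}U_j+\lambda(\mathcal KU)_i$. Conditioning (4) on the first observation or regime switch gives

$$U_i(y)=\int_0^\infty e^{-(\delta+\lambda+\nu_i)t}f_i\big((y-S_it)^+\big)\,dt.$$

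This is (7) if $y=0$ or $i\in M_0$. For $i\in M_+$, it shows that $U_i$ is Lipschitz on $D$ and satisfies (7) almost everywhere.

Every regime leads to $M_+$. Hence $\delta-Q_{00}+\lambda\sigma$ has a non-negative inverse for each non-negative diagonal matrix $\sigma$. Since $G_i^+=\max_{\sigma_i\in\{0,1\}}\sigma_iG_i$, equation (7) on $M_0$ gives

$$U_0=\min_\sigma\,(\delta-Q_{00}+\lambda\sigma)^{-1}\big(r_0-u+Q_{0+}U_++\lambda\sigma(U_0(1)+d)\big).\tag{8}$$

The minimum is over diagonal matrices with entries in $\{0,1\}$. It is attained in all components by $\sigma_i=\chi_{\{G_i(y)>0\}}$. Thus $U_0$, and then $f$, is Lipschitz on $(0,1]$. The assertions for $M_+$ follow.

Finally, subtract (7) at $0+$ from (7) at $0$, on $M_0$. We obtain

$$(\delta-Q_{00}+\lambda\sigma)\big(U_0(0)-U_0(0+)\big)=\mathbf 1$$

for a diagonal $\sigma$ with entries in $[0,1]$. All the jumps are therefore positive. ∎

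*Remark 3*

For $\delta>0$, equation (7) is equation (16) of Yoshioka (2020), written for $\Phi+cy$. The river calibrated in that paper has zero transport in its two lowest regimes, so the smoothness hypothesis fails there. Theorem 1 still applies.

Set $v=-U'$ and $\chi_i=\chi_{\{G_i>0\}}$. Differentiating (7) gives, almost everywhere,

$$S_iv_i'=(Qv)_i-(\delta+\lambda\chi_i)v_i-\delta c.\tag{9}$$

Also, $G_i(y)=\int_y^1v_i(x)\,dx-d$ for $y>0$. If $M_0=\emptyset$, comparing (7) at $0$ and $0+$ gives

$$v_i(0)=1/S_i-c.\tag{10}$$

### 3.3 Band structure of optimal policies

Set $\Lambda=\max_{i\in M_+}(\delta+\lambda+\nu_i)/S_i$.

***Theorem 2***

*Consider the basic model with $\delta\ge0$.*

*(a) There is an optimal stationary policy in which each $R_i$ is a union of at most $C_I(1+\Lambda)$ intervals, where $C_I$ depends only on $I$.*

*(b) If $I\le2$, each set $\{G_i\ge0\}$ is an interval, possibly empty. It is an initial segment in a regime with the smallest transport rate. It is an initial segment in every regime if $I=1$, or $\min_iS_i=0$, or $c\max_iS_i\le1$.*

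Part (a) uses a switching bound of the kind proved by Sussmann (1982) and Shen (2014). We include a direct proof to obtain the uniformity in the coefficients that we need.

***Lemma 1***

*Let $x\in C^1([0,1];\mathbb R^n)$ satisfy $x_j'=\min_{b\in\mathcal B_j}b\cdot x$ for each $j$. Suppose that the sets $\mathcal B_j$ are finite, their elements satisfy $|b|_1\le L$, and $\sum_j(\#\mathcal B_j-1)\le m$. Then $[0,1]$ splits into at most $C(n,m)(1+L)$ intervals, on each of which every minimum is attained by a fixed vector.*

**(Proof of Lemma 1)**

After rescaling and subdividing, we may assume that $|b|_1\le1/2$ and that the interval has length at most one. We use induction on $m$, the case $m=0$ being trivial. Norms below are maximum norms.

Choose $b_j\in\mathcal B_j$. Let $B$ have the rows $b_j$, and let $E$ have the rows $b-b_j$, for all $j$ and $b\in\mathcal B_j\setminus\{b_j\}$. Then $\|B\|,\|E\|\le1$ and $|x'-Bx|\le|Ex|$. Put $z_k=EB^{k-1}x$ and $Z_k=(z_1,\dots,z_k)$. We have

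$$|z_k'-z_{k+1}|\le|z_1|,\qquad|Z_k'|\le2|Z_{k+1}|,\qquad|Z_n'|\le2^n|Z_n|.$$

The last bound follows from the Cayley–Hamilton theorem.

Say that $Z_k$ is *$K$-dominated* on an interval if $|Z_k|\le Kf$ there, where $f$ is a fixed scalar coordinate of $Z_k$ or its negative. If the oscillation of $Z_k$ is at most $\frac12\max|Z_k|$, then $Z_k$ is 2-dominated. In particular, $Z_n$ is 2-dominated on intervals of length at most $2^{-n-1}$.

Suppose that $Z_{k+1}$ is $K$-dominated by $f$, where $K\ge2$. We split the interval into a number of pieces, bounded in terms of $K$, on which $Z_k$ is $9K$-dominated. We may first reduce the length to at most $1/(4K)$. If $f$ comes from $Z_k$, we are done. Otherwise let $g$ be the corresponding signed coordinate of $z_k$, so that $|g'-f|\le|Z_k|$.

Let $|Z_k|$ attain its minimum $\mu$ at $t_0$, and put $F(t)=|\int_{t_0}^tf|$. Since $|Z_k'|\le2Kf$, we have $|Z_k|\le\mu+2KF$. Consequently,

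$$\pm g(t)\ge F(t)-\mu-\frac{\mu+2KF(t)}{4K}\ge\frac{F(t)}2-\frac{5\mu}4\qquad\text{for }\pm(t-t_0)\ge0.$$

Where $F\ge5\mu$, on either side of $t_0$, it follows that $\pm g\ge F/4$ and $|Z_k|\le9K(\pm g)$. The remaining interval is empty if $\mu=0$. Otherwise it has $\int f\le10\mu$, and we split it into $\lceil40K\rceil$ pieces with $\int f\le\mu/(4K)$. On each of these, the oscillation of $Z_k$ is at most $\mu/2$, so $Z_k$ is 2-dominated.

After $n-1$ such steps, the number of pieces is bounded in terms of $n$, and $z_1$ is dominated on each. On a given piece, some $(b-b_j)\cdot x$ therefore has a constant weak sign. One of $b$ and $b_j$ can be deleted from $\mathcal B_j$ there, and the induction hypothesis applies. ∎

**(Proof of Theorem 2)**

(a) In (8), the matrix multiplying $U_+$ is non-negative, with row sums at most one. Substitute (8) into (7). For $y>0$, each of the functions $U_i'$ ($i\in M_+$) and $\min\{0,G_i\}$ ($i\in M$) is then a minimum of at most $2^I+1$ expressions

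$$b\cdot U_+(y)+(\text{an affine function of }y),\qquad|b|_1\le2\Lambda+1.$$

Let $x$ consist of $U_+$, the primitives of the functions $\min\{0,G_i\}$, all the affine functions, and their constant slopes. Lemma 1 applies with $L=2\Lambda+2$, and with $n,m$ bounded in terms of $I$.

On each resulting piece, $\min\{0,G_i\}$ equals either zero or one of the expressions whose minimum is $G_i$. In the first case $G_i\ge0$ throughout the piece, and in the second $G_i\le0$, except possibly at $y=0$. Let $R_i\cap(0,1]$ be the union of the pieces of the first kind, and include $0$ exactly when $G_i(0)\ge0$. This policy is optimal by Proposition 2.

(b) First let $I=2$ and $0<S_1\le S_2$, and write $\{j,k\}=\{1,2\}$. We claim that

$$v_j(y_0)\le0\ \text{ and }\ \nu_{jk}v_k(y_0)\le\delta c\quad\Longrightarrow\quad v_j\le0\text{ on }[y_0,1].\tag{11}$$

Indeed, (9) is a linear system with non-negative off-diagonal coefficients. The constant vector with $j$th entry $0$ and $k$th entry $v_k(y_0)^+$ is a supersolution that dominates $v(y_0)$. The comparison principle gives (11).

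At a zero of $v_j$, the right-hand side of its equation is continuous, so $S_jv_j'=\nu_{jk}v_k-\delta c$ there. Thus (11) applies when $v_j$ reaches zero from above, and $\{v_j>0\}$ is an interval. The function $G_j$ is non-decreasing before this interval, decreasing on it, and at most $-d$ after it. If the interval is empty, then $G_j\le-d$ everywhere. Hence $\{G_j\ge0\}$ is an interval. It is an initial segment whenever $\{v_j>0\}$ is empty or has left endpoint $0$.

This last condition holds if $v_j(0)>0$. It also holds if $v_j(0)=0$, since then either (11) applies at $0$ or $v_j'(0)>0$. By (10), this covers $cS_j\le1$. If $cS_1>1$, both entries of $v(0)$ are negative, and (11) applies at $0$.

Next let $S_1=0<S_2$. Then $\nu_{12}>0$, and (9) gives

$$v_1=\frac{\nu_{12}v_2-\delta c}{\delta+\nu_{12}+\lambda\chi_1}.$$

Substitution yields $v_2'=-a(y)v_2-b(y)$ with $a,b\ge0$, so $v_2^+$ is non-increasing. Up to null sets, both sets $\{v_j>0\}$ are therefore initial segments. Since $G_1(0)>G_1(0+)$, so are both sets $\{G_j\ge0\}$. For $I=1$, equation (9) already has this scalar form. ∎

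*Remark 4*

For $I=1$ and $\delta>0$, we have $G(0)>0$ exactly when

$$c+d<(1-e^{-\delta/S})/\delta.$$

In that case $G$ has a unique zero in $(0,1)$, which is the smooth-fit threshold assumed in Yoshioka's Proposition 2. To verify the criterion, suppose that $G(0)\le0$. Then $G\le0$ and never refilling is optimal, so $\Phi=e^{-\delta y/S}/\delta$ and the inequality fails. Conversely, if it fails, the convex function $e^{-\delta y/S}/\delta+cy$ is fixed by $\mathcal K$. It therefore solves (4), and $G(0)\le0$.

## 4. Sharpness of the results

### 4.1 The factor two

***Theorem 3***

*Let $\kappa\ge1$ and $\rho<2\kappa/(\kappa+1)$. There is a basic model with an irreducible flow chain and $c\max_iS_i=\kappa$ in which every threshold policy $R$ satisfies $J(i,y,R)>\rho u$ from every initial state. In the same model there is a regime $i_0$ such that, for all sufficiently small $\delta>0$, every threshold policy satisfies $\phi(i_0,0,R)>\rho\,\Phi_{i_0}(0)$. Letting $\kappa\to\infty$ shows that the factor two in Theorem 1 is optimal for both criteria.*

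The example has nearly periodic floods, each carrying slightly more than one full storage. A small top-up early in a flood makes one load serve two calm periods. A threshold policy that makes this top-up must also refill an empty reach at the same stage of the next flood.

**(Proof of Theorem 3)**

*The model.* Let $0<\varepsilon<1/100$, $\ell=1+3\varepsilon$, $c=1$ and $d=\varepsilon$. The regimes $0,1,\dots,n$ are visited cyclically. Regime $i_0=0$ has $S_0=0$ and is left at rate one. Each other regime has transport rate $\kappa$ and is left at rate $n\kappa/\ell$. A *round* runs from one entry into regime $0$ to the next. Its duration $\Theta$ has mean $\bar\Theta=1+\ell/\kappa$ and a second moment bounded by an absolute constant.

Call a round *good* if the following hold for every $j$:

- The sojourn in regime $j$ contains an observation.
- Throughout that sojourn, the increase of $A$ since the start of the round is within $\varepsilon$ of $j\ell/n$.

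The rounds, with their observations, are i.i.d. The increments of $A$ in regimes $1,\dots,n$ are independent exponential variables of mean $\ell/n$. By Kolmogorov's maximal inequality, we can choose first $n\ge\ell/\varepsilon$ and then $\lambda\ge1/\varepsilon$ so that a round is good with probability $\gamma\ge1-\varepsilon$.

Over a good round, $A$ increases by an amount in $[1+2\varepsilon,1+4\varepsilon]$. If the times $s<s'$ belong to the same regime in two consecutive good rounds, then

$$1\le A_{s'}-A_s\le1+6\varepsilon.\tag{12}$$

*An upper bound for $u$.* Group the rounds in pairs. In the first round of each pair, refill at the first observation in regime $0$ and at the first observation in a fixed regime $j^*$ with $j^*\ell/n\in[7\varepsilon,8\varepsilon]$, if these observations occur. Do nothing else. By Proposition 1(b), the average cost of this control is at least $u$.

Suppose that the first round is good. The two deliveries cost at most $1+9\varepsilon+2d$. After the second one, at most $1-2\varepsilon$ is carried away in that round. So the reach is non-empty from the first delivery until the second round leaves regime $0$. Depletion is confined to the wait for the first observation, of mean at most $1/\lambda$, and to the flood of the second round, of mean $\ell/\kappa$.

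A bad first round contributes $O(\sqrt\varepsilon)$ to the expected cost of the pair, by the Cauchy–Schwarz inequality. The renewal reward theorem gives

$$u\le\frac{1+1/\kappa+O(\sqrt\varepsilon)}{2\bar\Theta}.\tag{13}$$

*A lower bound for threshold policies.* If all the sets $R_j$ are empty, then $J=1$ and $\delta\phi(0,0,R)=1$. Otherwise $0\in R_j$ for some $j$. Suppose that rounds $m-2$, $m-1$ and $m$ are good. Let $t$ be a non-observation time in round $m$ with $Y_t=0$.

A delivery occurs between the start of round $m-2$ and $t$. If not, the reach would be empty throughout round $m-1$, and would be refilled there in regime $j$. Let $s$ be the last delivery before $t$. We claim that

$$1\le A_t-A_s\le1+6\varepsilon.\tag{14}$$

The lower bound holds because $Y_t=0$. The upper bound is immediate if $s$ is in round $m$. Otherwise take an observation $s'$ in regime $\alpha_s$ in the round following that of $s$. The threshold property gives $0\in R_{\alpha_s}$. If $s'<t$, then by (12) the reach is empty at $s'$ and is refilled, contrary to the choice of $s$. Hence $t\le s'$, and (12) gives (14).

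If two such times $t$ have different last deliveries $s_1<s_2$, the reach empties between them, so $A_{s_2}-A_{s_1}\ge1$. At most two of the intervals $[A_s+1,A_s+1+6\varepsilon]$ can therefore meet the range of $A$ over round $m$. The sediment actually carried away in round $m$ is thus at least

$$1+2\varepsilon-12\varepsilon=1-10\varepsilon.$$

By (1) and (3), each unit carried away costs $c=1$. The law of large numbers and Fatou's lemma give

$$J(i,y,R)\ge(1-10\varepsilon)\gamma^3/\bar\Theta.\tag{15}$$

For $\delta>0$, discount the cost of each round from its end. This gives

$$\delta\phi(0,0,R)\ge(1-10\varepsilon)\,\frac{\delta\,\big(\mathbb E[e^{-\delta\Theta}\chi_{\{\text{good}\}}]\big)^3}{1-\mathbb Ee^{-\delta\Theta}}.$$

The right-hand side does not depend on $R$, and it tends to the right-hand side of (15) as $\delta\to0$. Also, $\delta\Phi\to u$ by Proposition 2. The quotient of the bounds (15) and (13) tends to $2\kappa/(\kappa+1)$ as $\varepsilon\to0$. This proves both assertions. ∎

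### 4.2 The number of bands

***Theorem 4***

*Fix any $\delta\ge0$ and $\lambda>0$. The following occur in basic models with an irreducible flow chain and positive transport rates.*

*(a) There is a model with $I=2$ in which no threshold policy is optimal.*

*(b) For every $I\ge3$ there are models with arbitrarily large $\Lambda$ in which, for every optimal stationary policy, each $R_i$ has at least $\Lambda/8-2$ connected components.*

**(Proof of Theorem 4)**

We first show that the sign of $G$ constrains every optimal stationary policy, provided that $G_j(0)>0$ for some $j$. Suppose that $R$ contradicts the strict sign of $G_i$ throughout an open interval. Shrink the interval so that $|G_i|$ is bounded away from zero on it. From a full reach in any regime, the next observation finds regime $i$ and a storage in this interval with positive probability. For $\delta>0$, Remark 1 shows that $R$ is not optimal.

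For $\delta=0$, averaging (7) at $y=0$ against $p$ gives

$$u=1-\lambda\sum_jp_jG_j(0)^+<1.$$

Each delivery keeps the reach non-empty for a time of at most $1/\min_jS_j$. Under an optimal policy, the expected number of deliveries must therefore grow linearly in time. Under $R$, each delivery is followed by an expected loss bounded away from zero. By Remark 1, $R$ is again not optimal.

Now fix $(S,Q,c,d)$, write $\mathbf S=\operatorname{diag}(S_i)$, and consider the model with parameters $(kS,kQ,c/k,d/k)$. By (9) and (10), the function $w=kv$ satisfies

$$S_iw_i'=(Qw)_i-k^{-1}\big((\delta+\lambda\chi_i)w_i+\delta c\big),\qquad w_i(0)=1/S_i-c.$$

By Gronwall's inequality, as $k\to\infty$, uniformly on $D$,

$$w\to w^0(y)=e^{y\mathbf S^{-1}Q}w(0),\qquad kG_i\to G_i^0(y)=\int_y^1w_i^0(x)\,dx-d.$$

It remains to produce the required strict signs for $G^0$.

(a) Take $S=(1,3)$, $\nu_{12}=2$, $\nu_{21}=6$ and $c=1/2$. Then

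$$w_1^0=\tfrac16+\tfrac13e^{-4y},\qquad w_2^0=\tfrac16-\tfrac13e^{-4y}.$$

With $y_0=(\log2)/4$, we have $0<\int_0^1w_2^0<\int_{y_0}^1w_2^0<\frac16$. Choose $d$ strictly between the two integrals. Then $G^0_2(0)<0<G^0_2(y_0)$ and $G_1^0(0)>0$. For large $k$, no initial segment agrees with these signs of $G_2$.

(b) Let $I=3$ and $\beta\ge9$. Take $S_j=j$ and $c=11/18$. Let the only transitions be $j\to j+1$ (mod 3), at rate $\beta j$. Then $(w_j^0)'=\beta(w^0_{j+1}-w_j^0)$, and $w(0)$ is non-zero with sum zero. Hence

$$G_j^0(y)=H_j(y)-H_j(1)-d,\qquad H_j(y)=a\,e^{-3\beta y/2}\cos\Big(\frac{\sqrt3}2\beta y+\psi+\frac{2\pi j}3\Big),$$

for some $a>0$ and $\psi\in\mathbb R$. Choose $d=ae^{-3\beta/2}$, so that $|G^0_j-H_j|\le2d$. Some $j$ has $H_j(0)\ge a/2>2d$, and thus $G_j^0(0)>0$.

On $[0,1-1/\beta]$, the amplitude of $H_j$ is at least $e^{3/2}d>2d$. On this interval, $G_j^0$ is positive where the cosine equals $1$ and negative where it equals $-1$. The period is $4\pi/(\sqrt3\beta)<8/\beta$. For large $k$, every optimal $R_j$ therefore has at least $\lfloor(\beta-1)/8\rfloor$ components. Since $\Lambda=\beta+(\delta+\lambda)/k$, this number is at least $\Lambda/8-2$.

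For $I>3$, split regime 3 into identical copies, and divide its entrance rate among them. The functions $w^0$ and $G^0$ are duplicated, and $\Lambda$ is unchanged. ∎

## 5. Conclusions

Threshold policies need not be optimal for sediment replenishment under switching flows, even when the value function is smooth. Their worst-case cost ratio is exactly two, for the long-run average cost and for the discounted cost including the price of the initial storage. In the original model, exact optimality needs one band per regime with two regimes, and can need a number of order $\Lambda$ with three or more.

Two quantitative questions remain open. Under the restriction $c\max_iS_i\le\kappa$, with $\kappa\ge1$, we have located the worst ergodic ratio in the basic model between $2\kappa/(\kappa+1)$ and $2-1/\kappa$. These bounds agree only at $\kappa=1$ and as $\kappa\to\infty$. In addition, the example of Theorem 3 uses many regimes, and we have not determined the worst ratio for a fixed $I\ge2$.
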